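# Exact Minimax Rates and Statistical Evidence under Multiplicative Censoring in Weighted GARCH-Type Models with Hölder Volatility

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the model $Z_t=U_tY_t$, where the unobserved volatility $Y_t$ has a weighted distribution. The innovations $U_t$ have a known, positive, $C^1$ density on $[0,1]$, such as the uniform one. The volatility is bounded away from zero and is an unknown function of an observed $d$-dimensional state, with known Hölder constant and exponent $\beta\le1$. Put $N=n^{(2\beta+d)/(\beta+d)}$. For sufficiently large class constants, we find the exact order of the minimax mean integrated squared error over Besov balls $B^s_{p,r}$, $p\ge2$. If the state has unknown dynamics and the volatility has summable strong mixing coefficients, the order is $N^{-2s/(2s+3)}+n^{-2s/(2s+1)}$. Censoring then leaves the rate unchanged exactly when $s\ge d/\beta+1/2$. If the state consists of the last $d$ observations, the order is $N^{-2s/(2s+3)}$. This is $o(1/n)$ when $s>\frac32(1+d/\beta)$. In the second model we also find the order of the expected true evidence about the normalization parameter.

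**Keywords:** GARCH Model; Multiplicative Censoring; Weighted Distribution; Minimax Rate; Wavelets; Records; Statistical Evidence

## 1. Introduction

Let $(S_1,Z_1),\dots,(S_n,Z_n)$ be observed from

$$Z_t=U_tY_t,\qquad Y_t=\sigma(S_t).\tag{1}$$

The state $S_t\in[0,1]^d$ is determined before $U_t$ is drawn, the density $f_U$ of $U_t$ is known, and $\sigma$ is an unknown function with values in $I=[y_*,1]$, $0<y_*<1$. The density of $Y_t$ has the weighted form

$$f_Y(y)=\frac{w(y)f_X(y)}{\theta},\qquad \theta=\int_I wf_X,\tag{2}$$

with $w$ known. We estimate the density $f_X$ under the mean integrated squared error (MISE).

For uniform $U_t$, the relation $Z_t=U_tY_t$ is the multiplicative censoring of Vardi [1]. Wavelet estimators attain the rate $n^{-2s/(2s+3)}$ for independent data [2]. Abbaszadeh and Emadi [3] obtained $n^{-2s/(2s+q+3)}$, $0<q<1$, under strong mixing. They attributed the loss against the uncensored rate $n^{-2s/(2s+1)}$ to the GARCH model and the weight. Related estimators appear in [4-6], and [5] reaches the rates of independent deconvolution in general ARCH models. All of these methods invert the marginal law of $Z_t$. Minimax estimation of the volatility function itself is studied in [7].

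In a GARCH model, however, the volatility is a function of the past. We determine how much this is worth when $\sigma$ is $\beta$-Hölder with $\beta\le1$, and $f_U$ is positive and $C^1$ on $[0,1]$. The effective sample size of the deconvolution becomes

$$N=n^{(2+\rho)/(1+\rho)},\qquad \rho=d/\beta.\tag{3}$$

The loss found in [3] is therefore always reduced, and it disappears exactly when $s\ge\rho+1/2$. For autoregressive states and large $s$, the density can even be estimated faster than root-$n$. Our upper and lower bounds match without logarithmic factors.

The second question in [3] is when censoring destroys evidence in the test

$$H_1:\theta=\theta_1\quad\text{against}\quad H_2:\theta=\theta_2=\alpha\theta_1\qquad(\alpha>1).\tag{4}$$

For autoregressive states and nonconstant $w$, we show that the critical size of $\alpha-1$ is $N^{-1/2}$. For an independent uncensored sample it is $n^{-1/2}$.

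Two ingredients are borrowed. Envelope estimators, their bias correction, and the rate $N^{-1/2}$ for integral functionals of a boundary come from boundary estimation [8], above all from Reiß and Selk [9] and Reiß and Wahl [10], where $d=1$. Variance reduction by the Poisson equation comes from simulation [11]. To our knowledge, the rates for the volatility density and the invariant law are new, as is the lower bound. Its main difficulty is to randomize $\sigma$ while keeping the stationary volatility density exactly fixed.

Section 2 gives the assumptions and the wavelet notation. Section 3 defines the estimators and states the rates. Section 4 treats the test (4), and Section 5 contains the proofs.

## 2. Assumptions and Wavelets

### 2.1. Assumptions

The following conditions hold throughout.

- For some filtration $(\mathcal F_t)$, $S_t$ is $\mathcal F_{t-1}$-measurable, while $U_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.
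- $U_t\in[0,1]$, and $f_U$ is positive and $C^1$ on the closed interval $[0,1]$.
- $w$ is positive and $C^1$ on $I$.
- For known $\beta\in(0,1]$ and $L>0$, the function $\sigma$ belongs to
$$\mathcal H=\{\sigma:[0,1]^d\to I:\ |\sigma(x)-\sigma(x')|\le L\|x-x'\|_\infty^\beta\}.$$

We distinguish two models.

- **General model.** The law of $(S_t)$ is unknown. The sequence $(Y_t)$ is strictly stationary, and its strong mixing coefficients satisfy $\sum_{i\ge1}a_i\le A$. The state may contain covariates or exponentially weighted averages of past observations.
- **Autoregressive model.** $S_t=(Z_{t-1},\dots,Z_{t-d})$, and the process is stationary.

The density of $yU_t$ is $q(z|y)=y^{-1}f_U(z/y)\mathbf 1\{0\le z\le y\}$. On $\{0\le z\le y,\ y\in I\}$ it is bounded above and below by positive constants, and $\partial_yq$ is bounded.

Let $P_\sigma$ be the transition kernel of $(S_t)$ in the autoregressive model. For every measurable $\sigma$ with values in $I$, the density of $P^d_\sigma(x,\cdot)$ is uniformly bounded above, and uniformly bounded below on $[0,y_*]^d$. Doeblin's theorem gives a unique invariant law $\pi_\sigma$ with

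$$\sup_x\|P_\sigma^i(x,\cdot)-\pi_\sigma\|_{TV}\le Ce^{-ci},\tag{5}$$

where $c,C>0$ do not depend on $\sigma$. In particular, the general model contains the autoregressive one when $A$ is large enough.

### 2.2. Wavelets and Besov Balls

Let $\phi_{j,k},\psi_{j,k}$, for $j\ge j_*$ and $0\le k<2^j$, be the boundary-corrected Daubechies scaling functions and wavelets on $I$ [12], of regularity greater than $\max(s,1)$. At level $j$ their supports have length $O(2^{-j})$ and bounded overlap, so

$$\sum_k\phi_{j,k}^2\le C2^j,\qquad\sum_k(\phi_{j,k}')^2\le C2^{3j}.\tag{6}$$

The ball $B^s_{p,r}(M)$ consists of the functions $f$ with

$$\|(\langle f,\phi_{j_*,k}\rangle)_k\|_{\ell^p}+\Big\|\Big(2^{j(s+1/2-1/p)}\|(\langle f,\psi_{j,k}\rangle)_k\|_{\ell^p}\Big)_{j\ge j_*}\Big\|_{\ell^r}\le M.$$

We fix $s>0$, $p\ge2$, $r\ge1$, and a radius $M$ larger than the norm of the uniform density on $I$. On this ball, projection onto the span of $(\phi_{j,k})_k$ has squared $\mathbb L^2$ error at most $C2^{-2js}$ [13].

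## 3. Estimators and Results

Since $Z_i\le\sigma(S_i)$, the envelope

$$\underline\sigma_t(x)=\max\Big\{y_*,\ \max_{1\le i<t}\big(Z_i-L\|x-S_i\|_\infty^\beta\big)\Big\}\tag{7}$$

satisfies $\underline\sigma_t\le\sigma$. We call $Z_t$ a *record* if $Z_t>\underline\sigma_t(S_t)$. Our estimators deconvolve only the observations that exceed an envelope.

Let $\varphi:I\to\mathbb R^J$ be Lipschitz for the Euclidean norm $|\cdot|$, and let $v\in I$. Define $T_v\varphi$ on $[v,1]$ by the Volterra equation

$$q(y|y)\,T_v\varphi(y)+\int_v^yT_v\varphi(z)\,\partial_yq(z|y)\,dz=\varphi'(y),\tag{8}$$

and put

$$\Xi_v\varphi(z)=\varphi(v)+\mathbf 1\{z>v\}\,T_v\varphi(z).$$

For uniform innovations, $\Xi_v\varphi(z)=\varphi(z)+z\varphi'(z)$ when $z>v$. With $\varphi=\phi_{j,k}/w$, this is the statistic used in [2,3].

In the general model we estimate $\mu(\varphi)=\mathbb E\varphi(Y_1)$ by

$$\tilde\mu(\varphi)=\frac1n\sum_{t=1}^n\Xi_{\underline\sigma_t(S_t)}\varphi(Z_t).\tag{9}$$

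In the autoregressive model we also use the dynamics. We allow $\varphi$ to depend measurably on the state, and write

$$\mu(\varphi)=\mathbb E\varphi(S_1,Y_1),\qquad\|\varphi\|_*=\sup|\varphi|+\sup_x\operatorname{Lip}\varphi(x,\cdot).$$

Let $m=\lfloor n/3\rfloor$, $\underline\sigma=\underline\sigma_{m+1}$ and $\underline\varphi(x)=\varphi(x,\underline\sigma(x))$. From the first $m$ observations compute

$$\underline\mu=\int\underline\varphi\,d\pi_{\underline\sigma},\qquad\Gamma=\sum_{i\ge0}\big(P^i_{\underline\sigma}\underline\varphi-\underline\mu\big),$$

$$\Psi_x(y)=\varphi(x,y)+\int_0^y\Gamma(z,x_1,\dots,x_{d-1})\,q(z|y)\,dz-\Gamma(x)-\underline\mu.$$

The estimator is

$$\hat\mu(\varphi)=\underline\mu+\frac1m\sum_{t=n-m+1}^n\Xi_{\underline\sigma(S_t)}\Psi_{S_t}(Z_t).\tag{10}$$

By (2), $\mu(1/w)=1/\theta$ and $\theta\mu(\phi_{j,k}/w)=\langle f_X,\phi_{j,k}\rangle$. Let $1/\hat\theta$ be the point of $[1/\max w,1/\min w]$ nearest to $\hat\mu(1/w)$, and set

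$$\hat f_j=\hat\theta\sum_k\hat\mu(\phi_{j,k}/w)\,\phi_{j,k}.\tag{11}$$

Define $\tilde\theta$ and $\tilde f_j$ in the same way from $\tilde\mu$. No constant below depends on the dimension $J$.

**Lemma 3.1.** *We have $|T_v\varphi|\le C\operatorname{Lip}\varphi$. For $y_*\le v\le y\le1$,*

$$\mathbb E\,\Xi_v\varphi(yU_1)=\varphi(y),\qquad\mathbb E|\Xi_v\varphi(yU_1)-\varphi(v)|^2\le C(\operatorname{Lip}\varphi)^2(y-v).$$

**Proposition 3.1.** *Without any stationarity or mixing assumption,*

$$\mathbb E\Big|\tilde\mu(\varphi)-\frac1n\sum_{t=1}^n\varphi(Y_t)\Big|^2\le\frac{C(\operatorname{Lip}\varphi)^2}{N}.$$

**Proposition 3.2.** *In the autoregressive model, uniformly over $\sigma\in\mathcal H$,*

$$\mathbb E|\hat\mu(\varphi)-\mu(\varphi)|^2\le\frac{C\|\varphi\|_*^2}{N},\qquad|\mathbb E\hat\mu(\varphi)-\mu(\varphi)|\le Ce^{-cn}\|\varphi\|_*.$$

In particular, the stationary mean of every bounded function of $d$ consecutive observations can be estimated faster than root-$n$. The next result provides the converse bounds. We write $\mathrm{KL}$ for the Kullback-Leibler divergence.

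**Proposition 3.3.** *Consider the autoregressive model. Let $f_0$ be a positive continuous density on $I$, and let $I_0$ be a closed interval in $(y_*,1)$. There are constants $L_0,c_0,C>0$ such that, for $L\ge L_0$, $n\ge2$ and $0<\varepsilon\le c_0n^{-1/(1+\rho)}$, some law $Q$ on the sample space has the following property. For every density $f$ with*

$$f=f_0\text{ outside }I_0,\qquad\|f-f_0\|_\infty\le c_0,\qquad\sup_y\Big|\int_{y_*}^y(f-f_0)\Big|\le\varepsilon,\tag{12}$$

*there is a prior on $\{\sigma\in\mathcal H:f_Y=f\}$ whose mixture law $P_f$ of the sample satisfies*

$$\mathrm{KL}(P_f,Q)\le CN\varepsilon^2.$$

Let $\mathcal R_n^{\rm gen}$ and $\mathcal R_n^{\rm ar}$ be the minimax MISE over all processes of the respective model with $f_X\in B^s_{p,r}(M)$.

**Theorem 3.1 (General model).** *Under the assumptions of Section 2, if $L$ and $A$ are large enough, then*

$$\mathcal R_n^{\rm gen}\asymp N^{-2s/(2s+3)}+n^{-2s/(2s+1)}\qquad(n\to\infty).$$

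*For all $L$ and $A$, the upper bound is attained by $\tilde f_j$ with $2^j\asymp\min\{N^{1/(2s+3)},n^{1/(2s+1)}\}$.*

**Theorem 3.2 (Autoregressive model).** *Under the assumptions of Section 2, if $L$ is large enough, then*

$$\mathcal R_n^{\rm ar}\asymp N^{-2s/(2s+3)}=n^{-\frac{2s}{2s+3}\cdot\frac{2\beta+d}{\beta+d}}\qquad(n\to\infty).$$

*For all $L$, the upper bound is attained by $\hat f_j$ with $2^j\asymp N^{1/(2s+3)}$.*

Both rates are polynomially faster than $n^{-2s/(2s+3)}$, for all $s$, $d$ and $\beta$. The first equals the uncensored rate exactly when $s\ge\rho+1/2$. The second beats the uncensored rate exactly when $s>\rho+1/2$, and is $o(1/n)$ exactly when $s>\frac32(1+\rho)$. For a Lipschitz function of one lag, it is $n^{-3s/(2s+3)}$.

These results rely on the jump of $f_U$ at $1$, so they do not cover Gaussian innovations. We also do not treat sharpness for $\beta>1$, or adaptation to unknown $s$, $\beta$ and $L$.

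## 4. Statistical Evidence

### 4.1. Statistical Inference

Let two laws of the sample have densities $p_1,p_2$ and likelihood ratio $\lambda=p_1/p_2$. As in [3,14], support for the first law is measured by $\eta=\lambda/(1+\lambda)$. The expected true evidence is

$$abc(P_1,P_2)=\mathbb E_1\eta-\mathbb E_2\eta=\frac12\int\frac{(p_1-p_2)^2}{p_1+p_2}.\tag{13}$$

The hypotheses (4) are composite, so we use the evidence that is guaranteed under every choice of priors. Let $abc_{cen}$ be the infimum of (13) when $P_i$ ranges over mixtures of sample laws in the autoregressive model with $\theta=\theta_i$. Let $abc_{ncen}$ be the same infimum for an independent uncensored sample $Y_1,\dots,Y_n$ from (2). Put

$$\gamma=abc_{cen}/abc_{ncen}.$$

### 4.2. Measuring Statistical Evidence

**Theorem 4.1.** *Assume the conditions of Subsection 2.1, and let $\min w<\theta_1<\max w$. If $L$ is large enough, there is $c>0$ such that, for large $n$ and uniformly in $n^{-1}\le\alpha-1\le c$,*

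$$abc_{cen}\asymp\min\{1,N(\alpha-1)^2\},\qquad abc_{ncen}\asymp\min\{1,n(\alpha-1)^2\}.$$

**Table 1. Order of $\gamma$ given by Theorem 4.1.**

| Range of $\alpha-1$ | $[n^{-1},N^{-1/2}]$ | $[N^{-1/2},n^{-1/2}]$ | $[n^{-1/2},c]$ |
|---|---|---|---|
| Order of $\gamma$ | $n^{\beta/(\beta+d)}$ | $1/(n(\alpha-1)^2)$ | $1$ |

In the independent gamma example of [3], where $\theta$ is a scale parameter, $\gamma$ falls to about $1/2$ as $\alpha$ approaches $1$. Here $\gamma$ is largest for close hypotheses, and there it diverges with $n$. This does not contradict the data processing inequality, because the dependent sample is not obtained by censoring the independent one.

## 5. Proofs

The positive constants $c,C$ depend only on the fixed quantities in the relevant statement, and may change from line to line. We use two standard covariance inequalities.

First, bounded Hilbert space valued variables $\xi,\xi'$ whose $\sigma$-fields have strong mixing coefficient $a$ satisfy [15]

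$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le Ca\|\xi\|_\infty\|\xi'\|_\infty,\tag{14}$$

with an absolute constant $C$.

Second, real variables whose $\sigma$-fields have uniform mixing coefficient $\phi$ have correlation at most $2\sqrt\phi$ in absolute value [16]. By (5), the autoregressive model therefore satisfies

$$\mathbb V\Big(\sum_{t=1}^mG(S_t,Z_t)\Big)\le Cm\,\mathbb EG(S_1,Z_1)^2.\tag{15}$$

**Proof of Lemma 3.1.** In (8), $q(y|y)\ge c$ and $|\partial_yq|\le C$. The Neumann series therefore converges and gives $|T_v\varphi|\le C\operatorname{Lip}\varphi$. The left side of (8) is almost everywhere the derivative of the Lipschitz function $y\mapsto\int_v^yT_v\varphi(z)q(z|y)\,dz$. This function thus equals $\varphi(y)-\varphi(v)$, which proves the identity. The last bound follows from $\mathbb P(yU_1>v)\le C(y-v)$. ∎

**Proof of Proposition 3.1.** Fix $0<u\le1$. Divide $[0,1]^d$ into at most $Cu^{-\rho}$ cubes $B$ with $L(\operatorname{diam}B)^\beta\le u/3$. Call a visit $S_i\in B$ *successful* if $U_i\ge1-u/3$. After such a visit,

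$$\underline\sigma_t(x)\ge Z_i-u/3\ge\sigma(S_i)-2u/3\ge\sigma(x)-u\qquad(x\in B,\ t>i).\tag{16}$$

Given the past, each visit succeeds with probability at least $cu$. The expected number of visits to $B$, up to and including the first success, is thus at most $C/u$. Hence

$$\mathbb E\,\#\{t\le n:Y_t-\underline\sigma_t(S_t)>u\}\le\min\{n,Cu^{-1-\rho}\}.$$

Integrating in $u$ gives

$$\mathbb E\sum_{t=1}^n\big(Y_t-\underline\sigma_t(S_t)\big)\le Cn^{\rho/(1+\rho)}=Cn^2/N.$$

By Lemma 3.1, the variables $\Xi_{\underline\sigma_t(S_t)}\varphi(Z_t)-\varphi(Y_t)$ are martingale differences. Their conditional second moments are at most $C(\operatorname{Lip}\varphi)^2(Y_t-\underline\sigma_t(S_t))$. Summing and dividing by $n^2$ proves the claim. ∎

**Proof of Proposition 3.2.**

1. Use the same cubes. At each time, a successful visit to $B$ has probability at least $cu\pi_\sigma(B)$. By (15) and Chebyshev's inequality, the probability of no success during $1,\dots,m$ is at most $C/(mu\pi_\sigma(B))$. Summing over the cubes of positive mass and using (16), we get
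$$\mathbb E\,\pi_\sigma(\sigma-\underline\sigma>u)\le\min\{1,Cm^{-1}u^{-1-\rho}\}.$$
Therefore
$$\mathbb E\int(\sigma-\underline\sigma)\,d\pi_\sigma\le Cn^{-1/(1+\rho)}=Cn/N.\tag{17}$$

2. Applying (5) to $\underline\sigma$ gives $|\Gamma|\le C\|\varphi\|_*$ and $\Gamma-P_{\underline\sigma}\Gamma=\underline\varphi-\underline\mu$. This equation and the invariance of $\pi_\sigma$ give, respectively,
$$\Psi_x(\underline\sigma(x))=0,\qquad\int\Psi_x(\sigma(x))\,\pi_\sigma(dx)=\mu(\varphi)-\underline\mu.\tag{18}$$
Since $\int|q(z|y)-q(z|y')|\,dz\le C|y-y'|$, we also have $\operatorname{Lip}\Psi_x\le C\|\varphi\|_*$. Lemma 3.1 then gives $|\hat\mu(\varphi)|\le C\|\varphi\|_*$.

3. By (5), the joint law of the first $m$ and last $m$ observations is within $Ce^{-cn}$ of the product of their laws in total variation. Since $\hat\mu$ is bounded, it suffices to work under this product law. Condition on the first block, and put $G(x,z)=\Xi_{\underline\sigma(x)}\Psi_x(z)$. For $t$ in the last block, Lemma 3.1 and (18) give
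$$\mathbb EG(S_t,Z_t)=\mu(\varphi)-\underline\mu,\qquad\mathbb E|G(S_t,Z_t)|^2\le C\|\varphi\|_*^2\int(\sigma-\underline\sigma)\,d\pi_\sigma.$$
So $\hat\mu$ is conditionally unbiased under the product law. Apply (15) to each coordinate of $G$, sum over the coordinates, and use (17). ∎

**Proof of Proposition 3.3.**

*1. Prescribing the stationary law.* Write $x=(x',v)$, where $v=x_d$ is the oldest lag. Put $g(z)=\int_If(y)q(z|y)\,dy$, and define $g_0$ from $f_0$ in the same way. Suppose that

$$\text{for every }x',\text{ the map }\sigma(x',\cdot)\text{ carries }g(v)\,dv\text{ to }f(y)\,dy.\tag{19}$$

If $S_t$ has density $g^{\otimes d}$, then $Y_t$ has density $f$ and is independent of the first $d-1$ coordinates of $S_t$. So $S_{t+1}$ again has density $g^{\otimes d}$. Thus (19) implies that $\pi_\sigma$ has density $g^{\otimes d}$ and that $f_Y=f$.

Fix $v_1\in(\max I_0,1)$ and put $p_0=\int_{v_1}^1g_0$. We have $g=g_0$ on $[v_1,1]$, and integration by parts gives $\|g-g_0\|_\infty\le C\varepsilon$. The function $g_0$ is bounded, and is bounded away from zero on each $[0,v]$ with $v<1$.

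For $v\le v_1$, let $\sigma(x',v)$ be the decreasing bijection from $[0,v_1]$ to $I$ that carries $g_0$ to $(1-p_0)f_0$. It is bi-Lipschitz. It carries $g$ to $(1-p_0)f_0+h$, where $\|h\|_\infty\le C\varepsilon$ and $\int h=0$. Set $H(y)=\int_y^1(f-f_0-h)$. By (12),

$$|H(y)|\le C\varepsilon\operatorname{dist}(y,\partial I),\qquad\|H'\|_\infty\le Cc_0.\tag{20}$$

For $v\ge v_1$, we take $\sigma(x',v)=\tau(x',u)$ with $u=\int_{v_1}^vg_0\in[0,p_0]$. To obtain continuity and (19), it remains to construct a continuous $\tau$ with $\tau(x',0)=y_*$ and

$$\operatorname{Leb}\{u:\tau(x',u)>y\}=p_0\int_y^1f_0+H(y)\qquad(y\in I).\tag{21}$$

*2. A zigzag.* For a small constant $c_1>0$, put

$$K=\lceil n^{1/(1+\rho)}\rceil,\quad\delta=\frac{1-y_*}K,\quad y_i=y_*+i\delta,\quad b=\frac1{\lceil\delta^{-1/\beta}\rceil},\quad R=\lceil\delta/b\rceil,\quad\ell=\frac{c_1\delta}R.$$

Then $\ell\asymp b\asymp\delta^{1/\beta}$ and $nb^d\delta\le C$.

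Starting at $u=0$, draw a continuous zigzag of straight edges, each of horizontal length $\ell$. For $i=1,\dots,K-1$ in turn, group $i$ has $5\cdot2^{d-1}R$ edges rising from $y_{i-1}$ to $y_{i+1}$. Consecutive rising edges, including those in different groups, are joined by a falling edge. The zigzag ends at height $1$.

The image of Lebesgue measure under the zigzag has density at most $10\cdot2^dc_1$. Choose $c_1$ so that this is at most $p_0f_0/2$. The zigzag then lies in $[0,p_0/2]$. On the rest of $[0,p_0]$, descend monotonically from $1$ to $y_*$ so that the total image density is $p_0f_0$. This descent has a bounded Lipschitz constant. We have now solved (21) for $H=0$.

*3. Random tilts.* Split the rising edges of group $i$ into packets of five, labelled by $\{0,1\}^{d-1}\times\{1,\dots,R\}$. For $\mathbf k\in\{0,\dots,1/b\}^{d-1}$ and $1\le l\le R$, define the *cell* $B=(i,\mathbf k,l)$ as the set of $(x',u)$ such that

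- $\|x'-b\mathbf k\|_\infty<b$, and
- $u$ lies under the packet of group $i$ with label $(\mathbf k\bmod2,\,l)$.

The cells are disjoint, and there are at most $Cb^{-d}$ of them. Each has volume at most $Cb^d$ in the original coordinates. With $\Lambda(t)=(1-|t|)_+$, put

$$\zeta_B(x',y)=\Lambda\Big(\frac{y-y_i}\delta\Big)\prod_{\nu<d}\Lambda\Big(\frac{x_\nu}b-k_\nu\Big),\qquad\chi(y)=\min\Big\{1,\frac{\operatorname{dist}(y,\partial I)}\delta\Big\}.$$

Then $\sum_B\zeta_B(x',y)=R\chi(y)$.

Consider an edge of $B$ that starts at $u_0$. To *tilt* it by a function $e(y)$ means to replace it by the inverse of

$$y\mapsto u_0+\ell\Big[\frac{y-y_{i-1}}{2\delta}-\zeta_B(x',y)e(y)\Big],\qquad y\in[y_{i-1},y_{i+1}].\tag{22}$$

Call $e$ *admissible* if $|e|\le1/4$ and $\Lambda((y-y_i)/\delta)e(y)$ is $1/(4\delta)$-Lipschitz. In that case (22) keeps its endpoints and has slope between $\ell/(4\delta)$ and $3\ell/(4\delta)$. The tilted edge $\tau_e$ is nondecreasing in $e$, and

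$$|\tau_e-\tau_{e'}|\le4\delta\|e-e'\|_\infty.\tag{23}$$

With admissible tilts, $\tau$ is $C\delta/b$-Lipschitz in $(x',u)$. It is also within $C\delta$ of a $C$-Lipschitz function, obtained by straightening the zigzag. Its increments over a distance $t\le1$ are therefore at most

$$C\min\{\delta t/b,\ \delta+t\}\le Ct^\beta.$$

So $\sigma\in\mathcal H$ once $L\ge L_0$.

Let $e_H=H/(5R\ell\chi)$ inside $I$, and $e_H=0$ on $\partial I$. By (20), $|e_H|\le\kappa:=C_1\varepsilon/\delta$ for a constant $C_1$. The ratio $\Lambda((y-y_i)/\delta)/\chi(y)$ is bounded by $1$ and is $1/\delta$-Lipschitz inside $I$. Hence $\Lambda((y-y_i)/\delta)e_H(y)$ is $Cc_0/\delta$-Lipschitz. Choose $c_0$ so that $\kappa\le1/16$ and $\xi+e_H$ is admissible for every constant $|\xi|\le1/8$.

Independently for each cell, draw $\xi$ uniformly from the simplex

$$\Delta=\Big\{\xi\in\mathbb R^5:\ \xi_j\ge-\tfrac1{40},\ \sum_j\xi_j=0\Big\},$$

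and tilt its $j$th edge by $\xi_j+e_H$. The left side of (21) increases by

$$\ell\sum_B\zeta_B\cdot5e_H=H.$$

Thus (21) holds for every draw. This defines the prior and $P_f$.

Define $Q$ by using the tilts $\xi_j+\kappa$ instead, and giving $S_1$ the density $g_0^{\otimes d}$. This law does not depend on $f$. It need not be stationary.

*4. Reduction to one cell.* For a vector $e$ of five tilts, put

$$\mathcal L_B(e)=\prod_{t\le n:\,S_t\in B}q(Z_t|\sigma(S_t)).$$

Let $\mathcal L_B^f$ and $\mathcal L_B^Q$ be the averages over $\xi\in\Delta$ of $\mathcal L_B(\xi+e_H)$ and $\mathcal L_B(\xi+\kappa)$. Outside the cells, $\sigma$ is the same under both laws, and the initial densities do not depend on the draws. Hence

$$\mathrm{KL}(P_f,Q)=d\,\mathrm{KL}(g,g_0)+\sum_B\mathbb E_{P_f}\log\frac{\mathcal L_B^f}{\mathcal L_B^Q}.\tag{24}$$

By Step 1, the first term is at most $C\varepsilon^2$.

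Fix $B$ and condition on the draws in all other cells. Let $P^*$ be the law obtained from this conditional law by switching only $B$ to the tilts $\xi_j+\kappa$. The likelihood ratio with respect to $P^*$ is $\mathcal L_B^f/\mathcal L_B^Q$, and absolute continuity follows from $e_H\le\kappa$. Since $\log t\le t-1$, the conditional contribution of $B$ to (24) is at most

$$\mathbb E^*\big(\mathcal L_B^f/\mathcal L_B^Q-1\big)^2.\tag{25}$$

We show that (25) is at most $C\kappa^2$.

*5. The likelihood ratio.* Put $W=\delta\,\#\{t\le n:S_t\in B\}$. Call a tilt *compatible* if $Z_t\le\sigma(S_t)$ at every visit to its edge within $B$. By (23) and the bounds on $q$, two compatible vectors of tilts satisfy

$$|\log\mathcal L_B(e)-\log\mathcal L_B(e')|\le CW\|e-e'\|_\infty.\tag{26}$$

Let $M_j$ be the smallest compatible constant tilt in $[-1/4,1/4]$ for edge $j$. It exists $P^*$-almost surely. Put

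$$m_j=\max\{-\tfrac1{40},\ M_j-\kappa\},\qquad D=-\sum_jm_j\in[0,\tfrac18].$$

The vector $\xi+\kappa$ is compatible exactly on the simplex $\Delta^+=\{\xi\in\Delta:\xi_j\ge m_j\text{ for all }j\}$. Since $|e_H|\le\kappa$, the set where $\xi+e_H$ is compatible is contained in $\Delta^+$ and contains

$$\Delta^-=\{\xi\in\Delta:\xi_j\ge m_j+2\kappa\text{ for all }j\}.$$

When $D>0$, these simplices have volume ratio $(1-10\kappa/D)_+^4\ge1-40\kappa/D$. By (26), $\mathcal L_B(\xi+\kappa)$ varies over $\Delta^+$ by a factor of at most $e^{CW}$. A second use of (26) gives

$$e^{-C\kappa W}\Big(1-\frac{40\kappa e^{CW}}D\Big)\le\frac{\mathcal L_B^f}{\mathcal L_B^Q}\le e^{C\kappa W}.$$

Consequently

$$\big|\mathcal L_B^f/\mathcal L_B^Q-1\big|\le C\kappa\,e^{CW}/D.\tag{27}$$

*6. Moments of $W$ and $1/D$.* For any fixed $\sigma$ and any current state, the probability of being in $B$ after $d$ steps is at most $Cb^d$. Split the times into residue classes modulo $d$ and use Hölder's inequality. For each fixed $a>0$ this gives

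$$\mathbb E^*e^{aW}\le e^{ad\delta}\big(1+Cb^d(e^{ad\delta}-1)\big)^n\le C_a.\tag{28}$$

Now let $\xi$ be the true draw under $P^*$, so that $D$ is the sum of the nonnegative numbers $\xi_j-m_j$. If $D<z\le1/40$, then for each $j$ one of the following holds:

- (a) $\xi_j<-1/40+z$;
- (b) the tilt $\xi_j+\kappa-z$ is incompatible.

Any prescribed $k\le4$ coordinates satisfy (a) with probability at most $(Cz)^k$, because their joint density is bounded. All five cannot satisfy (a), because they sum to zero.

By (23), case (b) requires a time $t$ at which $S_t\in B$ lies on edge $j$ and $Z_t>\sigma(S_t)-4\delta z$. Given $\xi$, and from any initial state, the expected number of such times in $n$ steps is at most

$$C\delta z\,(d+Cnb^d)\le Cz.$$

Different edges require different times. By the strong Markov property, the conditional probability of at least $5-k$ such times is at most $(Cz)^{5-k}$. Summing over the choices of (a) and (b) gives $P^*(D<z)\le Cz^5$. Hence $D>0$ almost surely and $\mathbb E^*D^{-4}\le C$.

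By (27), (28) and the Cauchy-Schwarz inequality, (25) is at most $C\kappa^2$. Finally, (24) yields

$$\mathrm{KL}(P_f,Q)\le C\varepsilon^2+Cb^{-d}\kappa^2\le C\delta^{-\rho-2}\varepsilon^2\le CN\varepsilon^2.\qquad∎$$

**Proof of Theorems 3.1 and 3.2.**

*1. Upper bounds.* Let $\varphi_j=(\phi_{j,k}/w)_k$. By (6), $\sup|\varphi_j|^2\le C2^j$ and $\|\varphi_j\|_*^2\le C2^{3j}$. Also $|\mu(\varphi_j)|\le\|f_X\|_2/\theta\le C$.

The vector of coefficient errors of (11) is

$$\hat\theta\big(\hat\mu(\varphi_j)-\mu(\varphi_j)\big)+(\hat\theta-\theta)\mu(\varphi_j).$$

Here $\hat\theta\le C$ and $|\hat\theta-\theta|\le C|\hat\mu(1/w)-\mu(1/w)|$. Proposition 3.2 therefore gives

$$\mathbb E\|\hat f_j-f_X\|_2^2\le C\big(2^{3j}/N+2^{-2js}\big).$$

In the general model, (14) gives $\mathbb E|n^{-1}\sum_t\varphi(Y_t)-\mu(\varphi)|^2\le C\sup|\varphi|^2/n$. Together with Proposition 3.1, the same decomposition yields

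$$\mathbb E\|\tilde f_j-f_X\|_2^2\le C\big(2^{3j}/N+2^j/n+2^{-2js}\big).$$

The stated choices of $j$ give both upper bounds.

*2. A family of densities.* Let $f_{X,0}$ be the uniform density on $I$. Put $\theta_0=\int wf_{X,0}$ and $f_0=wf_{X,0}/\theta_0$, and fix a nondegenerate closed interval $I_0\subset(y_*,1)$.

For large $j$, group the wavelets $\psi_{j,k}$ supported in $I_0$ into disjoint consecutive triples. In the span of each triple, choose a unit vector orthogonal to $w$. This gives orthonormal functions $g_1,\dots,g_J$, with $J\asymp2^j$ and $\int g_i=\int wg_i=0$. For $\omega\in\{0,1\}^J$, set

$$f_{X,\omega}=f_{X,0}+c_22^{-j(s+1/2)}\sum_i\omega_ig_i,\qquad f_\omega=wf_{X,\omega}/\theta_0.$$

For small $c_2>0$ these are densities, and $f_{X,\omega}\in B^s_{p,r}(M)$. The primitive of $wg_i$ vanishes outside the convex hull of the support of $g_i$. Bounded overlap therefore gives

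$$\|f_\omega-f_0\|_\infty\le Cc_22^{-js},\qquad\sup_y\Big|\int_{y_*}^y(f_\omega-f_0)\Big|\le\varepsilon:=Cc_22^{-j(s+1)}.$$

By the Varshamov-Gilbert lemma [17], there are at least $2^{J/8}$ vectors $\omega$ at mutual Hamming distance at least $J/8$. The corresponding $f_{X,\omega}$ are at squared $\mathbb L^2$ distance at least $c\,c_2^22^{-2js}$.

Suppose that each $f_\omega$ is realized by a sample law, or a mixture of sample laws, $P_\omega$. Suppose also that $\mathrm{KL}(P_\omega,Q)\le Cc_2^22^j$ for a common $Q$. The mutual information between a uniformly chosen $\omega$ and the sample then has the same bound. For small $c_2$, Fano's inequality shows that the minimax MISE is at least $c2^{-2js}$.

*3. Lower bounds.* Take $2^j\asymp N^{1/(2s+3)}$. Since

$$\frac{s+1}{2s+3}>\frac13\ge\frac1{2+\rho},$$

we have $\varepsilon=o(N^{-1/(2+\rho)})=o(n^{-1/(1+\rho)})$. Proposition 3.3 applies and gives $\mathrm{KL}(P_{f_\omega},Q)\le CN\varepsilon^2\le Cc_2^22^j$. Hence $\mathcal R_n^{\rm ar}\ge cN^{-2s/(2s+3)}$. For large $A$, the same bound holds for $\mathcal R_n^{\rm gen}$.

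For the remaining term, take $2^j\asymp n^{1/(2s+1)}$. Let the $Y_t$ be independent with density $f_\omega$, and independent of the innovations. Put $S_t=(Y_t,0,\dots,0)$ and $\sigma(x)=\max(y_*,x_1)$. This belongs to the general model when $L\ge1$. The divergence from the law with $\omega=0$ is at most

$$n\int\frac{(f_\omega-f_0)^2}{f_0}\le Cc_2^22^j.$$

Thus $\mathcal R_n^{\rm gen}\ge cn^{-2s/(2s+1)}$. ∎

**Proof of Theorem 4.1.** Put $t=1/\theta_2-1/\theta_1$, so that $|t|\asymp\alpha-1$.

*1. Lower bounds.* For any statistic $V$, the Cauchy-Schwarz inequality and (13) give

$$(\mathbb E_1V-\mathbb E_2V)^2\le2\,abc(P_1,P_2)\,(\mathbb E_1V^2+\mathbb E_2V^2).$$

Take $V=\hat\mu(1/w)-1/\theta_1$. The bounds of Proposition 3.2 are uniform, so they also hold for mixtures. Since $|t|\ge c/n$, the left side is at least $t^2/4$ for large $n$. The last factor is at most $C(N^{-1}+t^2)$. Therefore $abc_{cen}\ge c\min(1,Nt^2)$.

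Replacing $\hat\mu(1/w)$ by the sample mean of $1/w(Y_i)$ gives $abc_{ncen}\ge c\min(1,nt^2)$ in the same way.

*2. Upper bounds.* Since $\min w<\theta_1<\max w$, there is a positive continuous density $f_0$ with $\int f_0/w=1/\theta_1$. There is also a continuous $g$, supported in a closed interval $I_0\subset(y_*,1)$, with $\int g=0$ and $\int g/w=1$. For small $|t|$, the function $f=f_0+tg$ is a density with normalization parameter $\theta_2$.

For any law $Q$,

$$abc(P_1,P_2)\le\int(\sqrt{p_1}-\sqrt{p_2})^2\le2\,\mathrm{KL}(P_1,Q)+2\,\mathrm{KL}(P_2,Q).$$

Independent samples from $f_0$ and $f$, with $Q=P_1$, give $abc_{ncen}\le Cnt^2$.

If $Nt^2\le1$, then $|t|=o(n^{-1/(1+\rho)})$. Proposition 3.3 then applies to both $f_0$ and $f$ with $\varepsilon=C|t|$, and gives $abc_{cen}\le CNt^2$. The bound $abc\le1$ covers the remaining cases. ∎
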